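# Optimal Inflow Control for Conservation Laws with Uncertain Concave Flux and Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a supply line governed by a scalar conservation law with a random concave flux, in free flow and periodic in time. The inflow is chosen to minimize the expected squared mismatch between the outflow and a stochastic demand whose mean $m$ is continuous and lies in the admissible flux range. Let $\delta$ bound the spread of the second derivative of the inverse flux across realizations, and let $L$ bound the rate at which $m$ decreases. If $\delta L\le1$, one deterministic transformation of the inflow removes all shocks, and in no realization does it increase any convex measure of the deviation from $m$. If $\delta L<1$, every optimal inflow is shock-free and solves $u(t)=\mathbb E[m(t+\tau(u(t)))]$, where $\tau$ is the random, load-dependent travel time. The threshold $1$ is sharp. Under a stronger inequality, which holds for the Greenshields flux when $\delta L<1/4$, the optimal inflow is unique and given by a pointwise formula, even for unattainable demand. In that case, for smooth data and independent demand, the excess cost of the mean-velocity proxy is at most quadratic in the velocity variance. We also prove this rate for a nonlocal model in which it had been observed numerically, provided that the road is initially empty, the entire outflow is observed, and the mean demand is attainable by a smooth inflow.

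## 1. Introduction

In production lines and on roads, the time needed to traverse the system grows with the load. Such systems are described by conservation laws with a concave flux, whose parameters are rarely known precisely. An operator who wants to meet a downstream demand must therefore choose one inflow for a whole family of nonlinear dynamics.

For linear transport, optimal inflows under uncertain demand were determined in [10, 11]. Göttlich and Schillinger [12] added a random velocity $\lambda$. They showed that, away from the ends of the observation window, the optimal inflow is $\mathbb E[m(t+1/\lambda)]$, where $m$ is the mean demand. They also showed that replacing $\lambda$ by its mean costs only $O(\operatorname{Var}(\lambda)^2)$. They observed a similar rate numerically for a nonlocal model related to [3] and left its proof open, together with the treatment of nonlinear fluxes and correlated demand. For smooth discrete-time systems, this rate is proved in [17]. Such smoothness is not available for entropy solutions.

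For a single known flux, much more is understood. Attainable outflows were characterized in [2], and descent methods for tracking in the presence of shocks were developed in [7]. Adimurthi, Ghoshal and Veerappa Gowda [1] solved a tracking problem for the characteristic speed by a projection onto monotone functions and a backward construction. Backward solutions are also central in [8, 14]. Closest in spirit are the works of Bressan and Han [5] and Bressan and Huang [6]. For costs that are linear in inflow and outflow, they show that optimal departure rates generate no shocks.

A random flux introduces a new obstacle. For one flux, shocks can be removed without changing the outflow by solving backward from the exit. For a random flux, this produces a different inflow in each realization, whereas only one inflow can be applied. Moreover, accepting a shock in some realizations may reduce the error in others, so shocks can be beneficial.

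In this work, we find a sharp condition under which they are not. We continue each realization through a fictitious second line, chosen so that all realizations end in the same deterministic profile. This rests on the composition rule for Hopf–Lax operators, familiar from multitime Hamilton–Jacobi equations [16]. We carry the cost along the fictitious line by the kinetic formulation [4, 15]. Its entropy dissipation has a favorable sign if $\delta L\le1$, where $\delta$ measures the uncertainty in the nonlinearity and $L$ bounds the rate of decrease of $m$.

Our main results concern time-periodic free flow under assumptions (A1)–(A3) below. For $\delta L<1$, we reduce the stochastic control problem exactly to a one-dimensional variational problem and derive a scalar equation for every global optimizer. The flux law is otherwise arbitrary, and the demand may be unattainable and correlated with the flux. Both conclusions can fail for every $\delta L>1$. Under an additional curvature condition, we obtain an explicit formula, a variance–bias inequality, and the proxy and Wasserstein cost bounds of [12]. We are not aware of an earlier exact solution of a tracking problem for a nonlinear conservation law with random flux. Finally, we prove the quadratic proxy rate for the nonlocal model of [12], for an initially empty road, a fully observed outflow and a smoothly attainable demand.

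Section 2 collects the deterministic tools. Section 3 derives the optimal control and proves sharpness. Section 4 contains the error analysis, and Section 5 summarizes these results. Section 6 treats the nonlocal model, and Section 7 concludes.

## 2. Deterministic transport with a nonlinear flux

Fix $Q,T>0$ and let $\mathbb T=\mathbb R/T\mathbb Z$. The set $\mathcal U$ of admissible inflows consists of all measurable $u:\mathbb T\to[0,Q]$, and $\|\cdot\|$ is the norm of $L^2(\mathbb T)$. We consider
$$\rho_t+f(\rho)_x=0,\qquad f(\rho(0,t))=u(t),\qquad x\in(0,1),\ t\in\mathbb T.$$
The flux $f\in C^2$ is concave with $f(0)=0$. We work in free flow: $f'>0$ up to and including the density at which $f=Q$, and $\rho$ stays in this range. Then $g=f^{-1}$ is convex on $[0,Q]$.

As in [5], we use $q=f(\rho)$ as the unknown and $x$ as the evolution variable:
$$q_x+g(q)_t=0,\qquad q(0,\cdot)=u.\tag{2.1}$$
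Both equations have the same Kruzhkov entropy inequalities. A characteristic carrying the flux $\xi$ has the travel time $\tau(\xi)=g'(\xi)$.

For any convex $h\in C^2([0,Q])$, let $S_hu\in\mathcal U$ be the value at $x=1$ of the entropy solution of (2.1) with $h$ in place of $g$. The outflow is thus $S_gu$. We use two classical descriptions of $S_h$.

**Hopf–Lax formula** (see [9]). Let $U'=u$ and $h^*(r)=\max_{0\le\xi\le Q}(r\xi-h(\xi))$. Then
$$S_hu=N',\qquad N(t)=\min_{s\in\mathbb R}\{U(s)+h^*(t-s)\}.\tag{2.2}$$
If $h''>0$, the function $t-h'(S_hu(t))$ has a nondecreasing representative, and its value is a minimizer in (2.2) for almost every $t$. Since $(h+k)^*$ is the infimal convolution of $h^*$ and $k^*$, formula (2.2) gives
$$S_{h+k}=S_kS_h\qquad\text{for convex }h,k.\tag{2.3}$$

**Kinetic formulation** [15]. A function $q\in C([0,1];L^1(\mathbb T))$ with values in $[0,Q]$ is an entropy solution if and only if $\chi=\mathbf 1_{\{0<\xi<q(x,t)\}}$ satisfies $\chi_x+h'(\xi)\chi_t=\partial_\xi\mu$ for a finite measure $\mu\ge0$. We call $q$ *shock-free* if $\mu=0$. If $\varphi\in C^1$ satisfies $\varphi_x+h'(\xi)\varphi_t=0$ and $\varphi_\xi\ge0$, testing with $\varphi$ gives
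$$\int_{\mathbb T}\int_0^{S_hu(t)}\varphi(1,t,\xi)\,d\xi\,dt\le\int_{\mathbb T}\int_0^{u(t)}\varphi(0,t,\xi)\,d\xi\,dt.\tag{2.4}$$

Now fix $G\in C^2([0,Q])$ with $G''>0$ and define, up to null sets,
$$\mathcal V=\{v\in\mathcal U:\ s+G'(v(s))\text{ is nondecreasing}\},\qquad \mathcal Z=\{z\in\mathcal U:\ t-G'(z(t))\text{ is nondecreasing}\}.$$
Then $S_G\,\mathcal U\subset\mathcal Z$. The set $\mathcal V$ is closed under pointwise maxima and minima, and it is compact in $L^2(\mathbb T)$ by Helly's theorem.

**Lemma 2.1 (Free transport).** *Let $v\in\mathcal V$ and $0\le h''\le G''$. The solution with flux $h$ and inflow $v$ is shock-free, and for every bounded measurable $\varphi$,*
$$\int_{\mathbb T}\int_0^{S_hv(t)}\varphi(t,\xi)\,d\xi\,dt=\int_{\mathbb T}\int_0^{v(s)}\varphi(s+h'(\xi),\xi)\,d\xi\,ds.\tag{2.5}$$

*Proof.* Put $\chi(x,t,\xi)=\mathbf 1_{\{0<\xi<v(t-xh'(\xi))\}}$ for $0\le x\le1$. Let $0<\eta<\xi$, and set $s=t-xh'(\xi)$ and $s'=t-xh'(\eta)\ge s$. If $\xi<v(s)$ and $v(s')\le\eta$, then
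$$G'(v(s))-G'(v(s'))>G'(\xi)-G'(\eta)\ge s'-s,$$
contradicting $v\in\mathcal V$. Hence $\chi=\mathbf 1_{\{0<\xi<q(x,t)\}}$ almost everywhere for some $q\in C([0,1];L^1(\mathbb T))$. Since $\chi_x+h'(\xi)\chi_t=0$, this $q$ is the entropy solution and $\mu=0$. Fubini's theorem gives (2.5). ∎

**Lemma 2.2 (Backward solution).** *For every $z\in\mathcal Z$ there is $v\in\mathcal V$ with $S_Gv=z$ such that, for almost every $(s,\xi)$,*
$$\xi<v(s)\iff\xi<z(s+G'(\xi)).\tag{2.6}$$

*Proof.* The reflection $Rw(t)=w(-t)$ exchanges $\mathcal V$ and $\mathcal Z$, so $v=RS_GRz\in\mathcal V$. Lemma 2.1 applied to $Rz$ gives (2.6). Applied to $v$, it then gives $S_Gv=z$. ∎

For $u\in\mathcal U$, we write $Pu\in\mathcal V$ for the backward solution of $z=S_Gu$. Thus $S_GPu=S_Gu$.

## 3. Random flux and optimal inflow control

### 3.1. Stochastic model

In Sections 3–5 we make the following assumptions.

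- **(A1)** $g$ is a random element of $C^2([0,Q])$ with $g(0)=0$, $\tau=g'>0$ and $g''\ge0$.
- **(A2)** There are a deterministic $G\in C^3([0,Q])$ with $G''>0$ and a constant $\delta\ge0$ such that $0\le G''-g''\le\delta$ almost surely.
- **(A3)** The demand satisfies $D\in L^2(\Omega\times\mathbb T)$. Its conditional mean $m=\mathbb E[D\mid g]$ has continuous paths with values in $[0,Q]$. For a constant $L\ge0$, these satisfy $m(t')-m(t)\ge-L(t'-t)$ whenever $t<t'$.

Assumption (A2) holds for some $\delta$ whenever $g''$ is uniformly bounded. For linear fluxes, $\delta$ can be taken arbitrarily small, however widely the velocity is spread. If $D$ is independent of $g$, then $m=\mathbb E[D]$. The rate at which $m$ increases is not restricted.

We minimize
$$H(u)=\mathbb E\|S_gu-D\|^2=\mathbb E\|D-m\|^2+\mathbb E\|S_gu-m\|^2,\qquad u\in\mathcal U.$$
Define
$$\psi(t,\xi)=\xi-\mathbb E[m(t+\tau(\xi))],\qquad K(v)=2\int_{\mathbb T}\int_0^{v(t)}\psi(t,\xi)\,d\xi\,dt.$$
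The function $\psi$ is continuous and satisfies $\xi-Q\le\psi\le\xi$. Since $(q-m)^2=m^2+2\int_0^q(\xi-m)\,d\xi$, Lemma 2.1 yields
$$H(v)=\mathbb E\|D\|^2+K(v)\qquad\text{for }v\in\mathcal V.\tag{3.1}$$
The difficulty lies in the controls outside $\mathcal V$.

### 3.2. Simultaneous removal of shocks

**Theorem 3.1 (Removal of shocks).** *Let (A1)–(A3) hold with $\delta L\le1$, and let $u\in\mathcal U$. Almost surely, the inflow $Pu$ generates a shock-free solution, and*
$$\int_{\mathbb T}\ell(S_gPu-m)\,dt\le\int_{\mathbb T}\ell(S_gu-m)\,dt\qquad\text{for every convex }\ell:\mathbb R\to\mathbb R.$$
*In particular, $H(Pu)\le H(u)$.*

*Proof.* The first claim follows from Lemma 2.1. Fix a realization and put $v=Pu$ and $k=G-g$. The function $k$ is convex, so (2.3) gives
$$S_k(S_gu)=S_Gu=S_Gv.$$
By mollification we may assume that $m$ and $\ell$ are smooth. The function
$$\varphi(x,t,\xi)=\ell'\big(\xi-m(t-xk'(\xi))\big)$$
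solves $\varphi_x+k'(\xi)\varphi_t=0$. For $0\le x\le1$ it satisfies
$$\varphi_\xi=\ell''\cdot\big(1+xk''(\xi)\,m'(t-xk'(\xi))\big)\ge\ell''\cdot(1-\delta L)\ge0.$$
We apply (2.4) with flux $k$ and datum $S_gu$, and then (2.5) with $h=G$ and with $h=g$:
$$\begin{aligned}
\int_{\mathbb T}\int_0^{S_gu}\ell'(\xi-m(t))\,d\xi\,dt&\ge\int_{\mathbb T}\int_0^{S_Gv}\ell'\big(\xi-m(t-k'(\xi))\big)\,d\xi\,dt\\
&=\int_{\mathbb T}\int_0^{v}\ell'\big(\xi-m(s+g'(\xi))\big)\,d\xi\,ds\\
&=\int_{\mathbb T}\int_0^{S_gv}\ell'(\xi-m(t))\,d\xi\,dt.
\end{aligned}$$
Adding $\int_{\mathbb T}\ell(-m)\,dt$ to both sides proves the claim. ∎

The map $P$ depends only on $G$, and the inequality holds in each realization. The restriction to $\mathcal V$ is therefore also justified for worst-case and risk-averse functionals of these errors.

### 3.3. The optimal control

**Theorem 3.2 (Optimal inflow).** *Let (A1)–(A3) hold with $\delta L<1$. Then $H$ attains its minimum on $\mathcal U$, and the optimal controls are exactly the minimizers of $K$ on $\mathcal V$. Every optimal control $u^*$ has a representative that is continuous except for at most countably many upward jumps. At each continuity point,*
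$$u^*(t)=\mathbb E\big[m\big(t+\tau(u^*(t))\big)\big].\tag{3.2}$$
*Each jump obeys the equal-area rule*
$$\int_{u^*(t-)}^{u^*(t+)}\psi(t,\xi)\,d\xi=0.\tag{3.3}$$

*Proof.* The continuous functional $K$ attains its minimum on the compact set $\mathcal V$. By Theorem 3.1 and (3.1), each minimizer is optimal in $\mathcal U$.

Conversely, let $u^*\in\mathcal U$ be optimal and put $z^*=S_Gu^*$. Define
$$\tilde\psi(t,\xi)=\psi(t-G'(\xi),\xi)=\xi-\mathbb E\big[m\big(t-(G-g)'(\xi)\big)\big],\qquad J(z)=2\int_{\mathbb T}\int_0^{z(t)}\tilde\psi\,d\xi\,dt.$$
By (2.5), $K(v)=J(S_Gv)$ on $\mathcal V$. Since $Pu^*$ is optimal and $S_G\mathcal V=\mathcal Z$, the function $z^*$ minimizes $J$ on $\mathcal Z$. By (A2) and (A3),
$$\xi\mapsto\tilde\psi(t,\xi)-(1-\delta L)\xi\quad\text{is nondecreasing.}\tag{3.4}$$
As $\tilde\psi(t,0)\le0\le\tilde\psi(t,Q)$, the function $\tilde\psi(t,\cdot)$ has a unique zero $\zeta(t)$, which is continuous in $t$. Put
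$$y(t)=t-G'(z^*(t)),\qquad\hat y(t)=t-G'(\zeta(t)).$$
The function $y$ is nondecreasing. Moving $y(t)$ toward $\hat y(t)$ keeps the corresponding value of $z$ in $[0,Q]$ and strictly lowers the integrand of $J$. All modifications below preserve monotonicity and are repeated periodically.

*Step 1: $y$ is continuous.* Suppose that $y(t_0-)<y(t_0+)$. If $\hat y(t_0)<y(t_0+)$, choose $c$ with $\max\{\hat y(t_0),y(t_0-)\}<c<y(t_0+)$. Replacing $y$ by $c$ on a short interval to the right of $t_0$ lowers $J$, which is impossible. Otherwise $\hat y(t_0)>y(t_0-)$, and the symmetric modification on the left lowers $J$.

*Step 2: $y$ is locally constant where $y\ne\hat y$.* Let $y(t_0)>\hat y(t_0)$. For small $h>0$ we have $y(t_0-h)>\hat y$ on $[t_0-h,t_0+h]$. Replacing $y$ by $y(t_0-h)$ on this interval lowers $J$ unless $y$ is constant there. The other sign is symmetric.

Call a maximal nontrivial interval $[t_-,t_+]$ on which $y$ is constant a *fan*. We have shown that
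$$\tilde\psi(t,z^*(t))=0\qquad\text{outside the fans.}\tag{3.5}$$

*Step 3: variations of a fan.* Let $y=s_0$ on a fan, and put $a=1/G''$. On the fan, $z^*(t)=(G')^{-1}(t-s_0)$ and $(z^*)'=a(z^*)$. Define
$$\Gamma(t)=\int_{t_-}^ta(z^*(r))\,\tilde\psi(r,z^*(r))\,dr=\int_{z^*(t_-)}^{z^*(t)}\psi(s_0,\xi)\,d\xi.$$
Fix $t_1\in(t_-,t_+)$, so that $0<z^*(t_1)<Q$. Let $t_h$ be the first time at which $y=s_0+h$. Then $t_h\downarrow t_+$ as $h\downarrow0$.

For small $h$, we may replace $y$ by $s_0+h$ on $[t_1,t_h]$. This changes $z^*$ by $-ha(z^*)+o(h)$ on $[t_1,t_+]$ and by $O(h)$ on $[t_+,t_h]$. Hence $J$ changes by $-2h(\Gamma(t_+)-\Gamma(t_1))+o(h)$, which gives $\Gamma(t_+)\le\Gamma(t_1)$. Lowering $y$ to the left of $t_1$ in the same way gives $\Gamma(t_1)\ge0$. Letting $t_1$ tend to either endpoint, we obtain
$$\Gamma\ge0\ \text{ on the fan},\qquad\Gamma(t_-)=\Gamma(t_+)=0.\tag{3.6}$$

*Step 4: identification of $u^*$.* By continuity, $y(t)$ is a minimizer in (2.2), with $h=G$, for every $t$. So $U(y(t))=N(t)-G^*(t-y(t))$, where $U'=u^*$ and $N'=z^*$. Since $y$ maps $\mathbb R$ onto $\mathbb R$, the function $z^*$ determines $U$ up to a constant. The same holds for any other inflow with image $z^*$. Therefore $u^*=Pu^*\in\mathcal V$.

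By (2.6), $\xi<u^*(s)$ is equivalent to $y(s+G'(\xi))<s$. Thus $s+G'(u^*(s))$ is the generalized inverse of $y$. Its continuity points are the points $s=y(t)$ with $t$ outside the fans. There $u^*(s)=z^*(t)$, and (3.5) gives (3.2). At the value $s_0$ of a fan, $u^*$ jumps from $z^*(t_-)$ up to $z^*(t_+)$, and (3.6) gives (3.3). ∎

For a linear flux, (3.2) is the formula of [12, Corollary 3.2]. More generally, if $m$ is Lipschitz with $m'\le L_+$, if $g''\le\kappa$, and if $\kappa L_+<1$, then $\psi(t,\cdot)$ is strictly increasing. In that case (3.2) alone determines the optimal control.

If the demand rises faster, (3.2) may have several roots. To select one, define, with $a=1/G''$,
$$\beta=\sup_{\xi\ne\eta}\ \frac{\min\{\eta,Q-\eta\}^2}{2a(\eta)}\cdot\frac{a'(\xi)-a'(\eta)}{\xi-\eta}\ \ge0,\qquad\gamma=1-\delta L-\beta.$$
We have $\beta=0$ whenever $1/G''$ is concave, in particular for quadratic $G$.

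**Theorem 3.3 (Explicit formula).** *Let (A1)–(A3) hold with $\gamma>0$. Then the optimal control is unique, and at each of its continuity points*
$$u^*(t)=\operatorname*{arg\,min}_{0\le w\le Q}\ \int_0^w\Big(\xi-\mathbb E[m(t+\tau(\xi))]\Big)\,d\xi.\tag{3.7}$$

*Proof.* Let $u^*$ be any optimal control. We keep the preceding notation and put $\Gamma=0$ outside the fans. On a fan, $\Gamma(t)$ equals both $\int_{z^*(t_-)}^{z^*(t)}\psi\,d\xi$ and $-\int_{z^*(t)}^{z^*(t_+)}\psi\,d\xi$. The bounds $\xi-Q\le\psi\le\xi$ therefore give
$$0\le\Gamma\le\tfrac12\min\{z^*,Q-z^*\}^2.\tag{3.8}$$

Let $s=y(t_0)$ with $t_0$ outside the fans, let $w\ne u^*(s)$, and put $t_1=s+G'(w)$. For $t$ between $t_0$ and $t_1$, set $X(t)=(G')^{-1}(t-s)$, so that $X'=a(X)$. Since $G'(X)-G'(z^*)=y-s$, the difference $X-z^*$ has the sign of $t-t_0$. With oriented integrals, it follows that
$$I:=\int_{t_0}^{t_1}a(X)(X-z^*)\,dt=\int_{u^*(s)}^w\big(\xi-z^*(s+G'(\xi))\big)\,d\xi>0.$$
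By (3.4),
$$\int_{u^*(s)}^w\psi(s,\xi)\,d\xi=\int_{t_0}^{t_1}a(X)\tilde\psi(t,X)\,dt\ge(1-\delta L)I+\int_{t_0}^{t_1}a(X)\tilde\psi(t,z^*)\,dt.$$
The last integrand vanishes outside the fans. On a fan it equals $b\,\Gamma'$, where $b=a(X)/a(z^*)$ satisfies $b'=b\,(a'(X)-a'(z^*))$. Integrating by parts on each fan and using (3.6) and (3.8), we find that the last integral equals
$$b(t_1)\Gamma(t_1)-\int_{t_0}^{t_1}\frac{\Gamma}{a(z^*)}\,\frac{a'(X)-a'(z^*)}{X-z^*}\;a(X)(X-z^*)\,dt\ \ge\ -\beta I.$$
Consequently,
$$\int_{u^*(s)}^w\psi(s,\xi)\,d\xi\ \ge\ \gamma\int_{u^*(s)}^w\big(\xi-z^*(s+G'(\xi))\big)\,d\xi>0.\tag{3.9}$$
So $u^*(s)$ is the unique minimizer in (3.7), which also proves uniqueness of $u^*$. ∎

**Remark 3.4 (Greenshields flux).** Let $f(\rho)=\rho(\lambda-\rho/2)$ with a random $\lambda\in[\lambda_{\min},\lambda_{\max}]$, and let $Q<\lambda_{\min}^2/2$. Then $\tau(\xi)=(\lambda^2-2\xi)^{-1/2}$. Taking for $G$ the realization with $\lambda=\lambda_{\min}$ gives
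$$\delta=(\lambda_{\min}^2-2Q)^{-3/2}-(\lambda_{\max}^2-2Q)^{-3/2}.$$
With $Y=\lambda_{\min}^2-2\eta$, we have $a(\eta)=Y^{3/2}$ and $Q-\eta\le Y/2$, and the difference quotient of $a'$ is at most $6/\sqrt Y$. Hence $\beta\le3/4$, and Theorem 3.3 applies whenever $\delta L<1/4$.

**Remark 3.5 (Tree networks).** Suppose that each arc $e$ of a tree has unit length and receives a fixed fraction $\alpha_e>0$ of the flow. By (2.3), the outflow at the leaf $j$ is $\alpha_jS_{g^j}u$, where $g^j(\xi)$ is the sum of $g_e(\alpha_e\xi)/\alpha_e$ along the path to $j$. Drawing $j$ with probability proportional to $\alpha_j^2$ turns the total tracking cost into a multiple of $H$, with demand $D_j/\alpha_j$. The theorems thus cover such networks whenever these data satisfy their assumptions.

### 3.4. Sharpness of the threshold

**Proposition 3.6 (Shocks can be beneficial).** *Let $g_1$ and $g_2=G$ be deterministic functions satisfying (A1) and (A2), with $\delta=\max(g_2''-g_1'')>0$, and let $L>1/\delta$. There are a smooth deterministic demand satisfying (A3) and a law on $\{g_1,g_2\}$ such that:*

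1. *$\inf_{\mathcal U}H<\min_{\mathcal V}H$;*
2. *equation (3.2) has exactly one solution, and this solution is not optimal.*

*Proof.* Let $k=g_2-g_1$. Choose a smooth $m:\mathbb T\to(0,Q)$ with
$$-L\le m'\le\frac1{2\max G''},\qquad 1+k''(m(t_0))\,m'(t_0)<0\ \text{ for some }t_0.$$
A smoothed sawtooth of small amplitude around a level where $k''>1/L$ has these properties.

Let $\mathbb P(g=g_2)=p$ and write $\psi_p$ for $\psi$. Since $\partial_\xi\psi_p\ge1/2$, equation (3.2) has a unique solution $u_p\in C^1(\mathbb T;(0,Q))$, and $u_p\to u_0$ in $C^1$ as $p\to0$. Put $j_i[u]=1+g_i''(u)u'$. Differentiating $u_0(s)=m(s+g_1'(u_0(s)))$ gives
$$j_1[u_0]=\frac1{1-g_1''(m)m'}>0,\qquad j_2[u_0]=j_1[u_0]\,\big(1+k''(m)m'\big),$$
where $m$ and $m'$ are evaluated at $s+g_1'(u_0(s))$. So for small $p$ we have $j_1[u_p]>0$ everywhere and $j_2[u_p]<0$ on the closure of some open interval $B$.

For the flux $g_1$, formula (2.5) holds on $\mathcal V$. It also holds for every $u\in C^1$ with $j_1[u]>0$, by Lemma 2.1 with $g_1+c\xi^2$ in place of $G$ and small $c>0$.

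(1) We have $S_{g_1}u_0=m$. For $v\in\mathcal V$ it follows that
$$\|S_{g_1}v-m\|^2=2\int_{\mathbb T}\int_{u_0}^v\psi_0\,d\xi\,ds\ge\tfrac12\|v-u_0\|^2.$$
The right side is bounded below by some $c_0>0$, because $\mathcal V$ is compact and $u_0\notin\mathcal V$. Thus $H\ge(1-p)c_0$ on $\mathcal V$, whereas $H(u_0)\le pTQ^2$. This proves (1) for small $p>0$.

(2) Let $u=u_p+h\theta'$ with $\theta\in C_c^\infty(B)$ and $|h|$ small. A minimizer $s\in B$ in the Hopf–Lax formula for $S_Gu$ would satisfy the second-order condition $u'(s)+1/G''(u(s))\ge0$, contrary to $j_2[u]<0$. Outside $B$, the primitives of $u$ and $u_p$ agree. Hence $S_{g_2}u=S_{g_2}u_p$.

Put $r_i(s)=u_p(s)-m(s+g_i'(u_p(s)))$. By (2.5), the derivative of $H(u)$ at $h=0$ is $2(1-p)\int r_1\theta'\,ds$. If $u_p$ were optimal, $r_1$ would be constant on $B$. So would $r_2$, because $(1-p)r_1+pr_2=0$. But $r_2'=0$ means
$$m'\big(s+G'(u_p)\big)=\frac{u_p'}{j_2[u_p]}=\frac{1-1/j_2[u_p]}{G''(u_p)}>\frac1{G''(u_p)},$$
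which contradicts the choice of $m$. ∎

## 4. Error analysis

### 4.1. A variance–bias inequality

In the linear model, the excess cost equals $\|u-u^*\|^2$. In the nonlinear model, different inflows can have the same outflow, so we compare them after transport by $G$.

**Theorem 4.1 (Global quadratic growth).** *Let (A1)–(A3) hold with $\gamma>0$. For every $u\in\mathcal U$,*
$$H(u)\ge H(u^*)+\gamma\,\|S_Gu-S_Gu^*\|^2.$$

*Proof.* By Theorem 3.1 and (3.1), $H(u)-H(u^*)\ge K(Pu)-K(u^*)$. Insert $w=Pu(s)$ in (3.9), integrate over $s$, and apply (2.5) with $h=G$. This gives
$$K(Pu)-K(u^*)\ge2\gamma\int_{\mathbb T}\int_{z^*(t)}^{S_Gu(t)}(\xi-z^*(t))\,d\xi\,dt=\gamma\|S_Gu-z^*\|^2.\qquad∎$$

### 4.2. Stability with respect to the model

Consider a second model that satisfies (A1)–(A3) with the same $G$, $\delta$ and $L$. We mark its quantities by a hat, let $\hat u$ be one of its optimal controls, and put $\Delta=\sup|\psi-\hat\psi|$.

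**Theorem 4.2 (Cost of a misspecified model).**

1. *If $\gamma>0$, then $H(\hat u)-H(u^*)\le T\Delta^2/\gamma$.*
2. *If $\delta L<1$, then $H(\hat u)-H(u^*)\le2\Phi(0)-\Phi(\Delta)-\Phi(-\Delta)$, where $\Phi$ is the concave Lipschitz function*
$$\Phi(c)=\min_{v\in\mathcal V}\Big\{\hat K(v)-2c\int_{\mathbb T}v\,dt\Big\}.$$

*Proof.* Both controls lie in $\mathcal V$ by Theorem 3.2.

(1) Let $\hat z=S_G\hat u$. Theorem 4.1 for the second model gives
$$J(\hat z)-J(z^*)\le\hat J(\hat z)-\hat J(z^*)+2\Delta\sqrt T\,\|\hat z-z^*\|\le-\gamma\|\hat z-z^*\|^2+2\Delta\sqrt T\,\|\hat z-z^*\|.$$
The right side is at most $T\Delta^2/\gamma$.

(2) The functions $v_+=\max\{\hat u,u^*\}$ and $v_-=\min\{\hat u,u^*\}$ belong to $\mathcal V$, and $\hat K(v_+)+\hat K(v_-)=\hat K(\hat u)+\hat K(u^*)$. Therefore
$$\begin{aligned}K(\hat u)-K(u^*)&\le\hat K(\hat u)-\hat K(u^*)+2\Delta\int(v_+-v_-)\\&=2\hat K(\hat u)-\Big[\hat K(v_+)-2\Delta\int v_+\Big]-\Big[\hat K(v_-)+2\Delta\int v_-\Big].\end{aligned}$$
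Here $\hat K(\hat u)=\Phi(0)$, and the brackets are at least $\Phi(\Delta)$ and $\Phi(-\Delta)$. ∎

### 4.3. Error of the mean-velocity proxy

Let $g=g_\lambda$ depend on a random parameter $\lambda$ in a compact interval $\Lambda$, and let every $g_l$, $l\in\Lambda$, satisfy (A1) and (A2). Assume that $\tau_l(\xi)$ has two bounded continuous derivatives in $l$, that $D$ is independent of $\lambda$, and that $m\in C^2$. Put
$$C_j=\sup_{t,\xi,l}\big|\partial_l^j\,m(t+\tau_l(\xi))\big|,\qquad j=1,2.$$
A *proxy control* $\bar u$ is an optimal control for the deterministic flux $g_{\bar\lambda}$, where $\bar\lambda=\mathbb E[\lambda]$.

**Corollary 4.3 (Proxy and Wasserstein bounds).** *In this setting, the following hold.*

1. *If $\gamma>0$, if $\lambda$ has the law $\nu$, and if $\hat u$ is optimal for another law $\hat\nu$ on $\Lambda$, then*
$$H(\bar u)-H(u^*)\le\frac{TC_2^2}{4\gamma}\operatorname{Var}(\lambda)^2,\qquad H(\hat u)-H(u^*)\le\frac{TC_1^2}{\gamma}\,W_1(\nu,\hat\nu)^2.$$
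2. *Assume only $\delta L<1$. For almost every constant $c$ with $0\le m+c\le Q$, the excess cost of every proxy control for the mean demand $m+c$ is at most $C(c)\operatorname{Var}(\lambda)^2$. The constant depends on the law of $\lambda$ only through $\bar\lambda$.*

*Proof.* As in [12], Taylor expansion at $\bar\lambda$ gives $\Delta\le\frac12C_2\operatorname{Var}(\lambda)$ for the proxy, and Kantorovich–Rubinstein duality gives $\Delta\le C_1W_1(\nu,\hat\nu)$ for the second law. Theorem 4.2(1) proves (1).

For (2), let $\Phi$ belong to the proxy model with demand $m$. Replacing $m$ by $m+c$ subtracts $c$ from both $\psi$ and $\hat\psi$. By Theorem 4.2(2), the excess cost is at most $2\Phi(c)-\Phi(c+\Delta)-\Phi(c-\Delta)$. A concave function is twice differentiable almost everywhere. At such a point $c$, this expression is at most a constant times $\Delta^2$ for small $\Delta$. The bound extends to all $\Delta$ because $\Phi$ is Lipschitz. ∎

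## 5. Summary of the results for the local model

The table lists the conclusions under (A1)–(A3). The proxy and Wasserstein statements also use the assumptions of Section 4.3.

| Regime | Optimal control | Excess cost |
|---|---|---|
| $\delta L\le1$ | Can be chosen shock-free (Theorem 3.1) | No loss from restricting to $\mathcal V$ |
| $\delta L<1$ | Always shock-free, satisfies (3.2) and (3.3) | Proxy: $O(\operatorname{Var}(\lambda)^2)$ for almost every demand level |
| $\delta L+\beta<1$ | Unique, given by (3.7) | Proxy: $O(\operatorname{Var}(\lambda)^2)$; misspecified law: $O(W_1^2)$ |
| $\delta L>1$ | May require shocks (Proposition 3.6) | The solution of (3.2) can be strictly suboptimal |

## 6. Beyond the local theory: a nonlocal transport model

### 6.1. Setting and result

The nonlocal model studied numerically in [12] is
$$\rho_t+(\rho V)_x=0,\qquad V(x,t)=\int_0^\eta W(y)\,v_\varepsilon(\rho(x+y,t))\,dy,\qquad v_\varepsilon(\rho)=\max\{0,1+\varepsilon-\rho/2\}.$$
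We allow any nonincreasing kernel $W\in C^1([0,\eta])$ with $W(\eta)=0$ and $\int W=1$, which includes the kernel of [12]. The random variable $\varepsilon$ has mean zero and satisfies $|\varepsilon|\le\varepsilon_0<1$. Put $\lambda=1+\varepsilon$ and $\lambda_0=1-\varepsilon_0$, and fix $Q$ below the smallest capacity $\lambda_0^2/2$.

We pose the equation for $x>0$, with $\rho(\cdot,0)=0$ and $\rho V=u$ at $x=0$. Admissible inflows are all measurable $u:(0,\infty)\to[0,Q]$ that vanish after time $T$. The outflow is $F_\varepsilon u=(\rho V)(1,\cdot)$. In this section, $\|\cdot\|$ is the norm of $L^2(0,T_1)$ with $T_1=T+2/\lambda_0$. The objective is $H(u)=\mathbb E\|F_\varepsilon u-D\|^2$, where $D$ is square integrable and independent of $\varepsilon$, with mean $m$.

**Theorem 6.1 (Nonlocal proxy error).** *Assume that $m=F_0\bar u$ for an admissible $\bar u\in C_c^\infty(0,T)$. Then $\bar u$ is the unique optimal control of the proxy model $\varepsilon=0$, and*
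$$0\le H(\bar u)-\inf_uH(u)\le C\operatorname{Var}(\varepsilon)^2.$$
*Moreover, every admissible $u$ with $H(u)\le H(\bar u)$ satisfies $\|u-\bar u\|\le C\operatorname{Var}(\varepsilon)$. The constant $C$ depends only on $W$, $\varepsilon_0$, $Q$, $T$ and $\bar u$.*

We use the cumulative count $N(x,t)=\int_x^\infty\rho\,dx'$, for which $N_x=-\rho$ and $N_t=q:=\rho V$. As long as the truncation in $v_\varepsilon$ is inactive, the model reads
$$N_t+VN_x=0,\qquad V=\lambda+AN,\qquad N(0,t)=\int_0^tu,\qquad N(x,0)=0,\tag{6.1}$$
where
$$Aw(x)=-\frac12\int_0^\eta W'(y)\big(w(x+y)-w(x)\big)\,dy=\frac12\int_0^\eta W(y)\,w_x(x+y)\,dy.$$
The operator $A$ commutes with derivatives and has norm at most $\alpha=W(0)$ on every $L^p(x_0,\infty)$.

The next lemma uses the fixed-point method along characteristics; compare [13]. Related results on first-order parameter derivatives appear in [18].

**Lemma 6.2 (Well-posedness and regularity).** *For admissible $u$, problem (6.1) has a unique Lipschitz solution up to time $T_1$. It satisfies $0\le q\le Q$, $\lambda/2\le V\le\lambda$ and $0\le\rho\le\lambda_0$. If $u\in C_c^\infty(0,T)$, then $N$ is smooth in $(x,t,\varepsilon)$ with bounded derivatives.*

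*Proof.* Suppose that a solution with these bounds is known up to $t_0\ge0$, and let $h=\lambda_0/(24\alpha)$. Consider all continuations $N$ up to $t_0+h$ with $0\le-N_x\le3$ and $0\le N_t\le6$. Their speeds $V=\lambda+AN$ satisfy $\lambda_0/4\le V\le2$ and $|V_x|\le3\alpha$.

Solve the linear problem with such a speed by characteristics. The new density starts from a value at most $\max\{1,4Q/\lambda_0\}\le2$ and obeys $\dot\rho=-V_x\rho$. It therefore stays below $3$, and the new function lies in the same set. The difference $p$ of two images satisfies $p_t+V_1p_x=\rho_2(V_1-V_2)$. So the map is a contraction in the supremum norm, with constant $3\alpha h\le1/8$. The same identity and Gronwall's inequality give uniqueness.

For the fixed point, $\dot q=\rho V_t=\rho Aq$ along almost every characteristic. Let $E(t)=\operatorname{ess\,sup}_x(q-Q)_+$. Since $W'\le0$, we have $Aq\le\alpha E$ wherever $q>Q$. Hence $E(t)\le3\alpha\int_0^tE$, and $q\le Q$.

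The continuous function $V_*(t)=\inf_xV$ now satisfies $V_*\ge\lambda-Q/(2V_*)$. Because $Q<\lambda^2/2$, it never equals $\lambda/2$. As $V_*(0)=\lambda$, we get $V>\lambda/2$ and $\rho\le2Q/\lambda\le\lambda_0$. The construction can thus be repeated with the same $h$.

Let $u\in C_c^\infty(0,T)$. In the first step we start the iteration from zero. In later steps we restart at $t_0-h/2$ from $N(x,\theta(t))$, where $\theta\le t_0$ is smooth, $0\le\theta'\le1$, and $\theta(t)=t$ for $t\le t_0-h/2$. All iterates $N^j$ are then smooth with bounded derivatives.

Let $M_i^j(t)$ be the supremum, up to time $t$, of the derivatives of $N^j$ of order $i$ in $(x,t,\varepsilon)$. Assume that the lower orders are bounded uniformly in $j$. At $x=0$, the equation trades $x$-derivatives for $t$-derivatives, so the boundary values of order $i$ are bounded in terms of $u$ and lower orders. Differentiating the equation $i$ times and using $|N_x^{j+1}|\le3$ gives
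$$M_i^{j+1}(t)\le C+C\int_0^t\big(M_i^j+M_i^{j+1}\big)\,dt'.$$
So $M_i^j$ is bounded uniformly in $j$, and induction on $i$ finishes the proof. ∎

By these bounds, the truncation is inactive and $\mathbb E[v_\varepsilon]=v_0$ on the range of $\rho$. The model $\varepsilon=0$ is therefore the proxy of [12]. Moreover, the segment $[0,1]$ is empty at time $T_1$, so the entire outflow is observed.

### 6.2. Proof of Theorem 6.1

Let $u$ be admissible, and let bars denote the solution with inflow $\bar u$ and the same $\varepsilon$. Put
$$n=N-\bar N,\qquad r=\rho-\bar\rho=-n_x,\qquad e_\varepsilon=F_\varepsilon u-F_\varepsilon\bar u.$$
Constants below are independent of $u$ and $\varepsilon$.

*Step 1: two-sided stability.* We claim that
$$\sup_t\|r(t)\|_{L^2(0,\infty)}+\|e_\varepsilon\|\le C\|u-\bar u\|,\qquad\|u-\bar u\|\le C\|e_\varepsilon\|.\tag{6.2}$$
Since $V-\bar V=An$, we have
$$q-\bar q=Vr+\bar\rho An,\qquad r_t+(Vr)_x=\sigma:=-(\bar\rho An)_x.$$
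The density $\bar\rho$ is smooth and $A$ only looks downstream. Hence, for every $x_0\ge0$,
$$\|\sigma\|_{L^2(x_0,\infty)}+\|An\|_{L^2(x_0,\infty)}+\|An\|_{L^\infty(x_0,\infty)}\le C\|r\|_{L^2(x_0,\infty)}.$$
In particular, $|r|$ and $|q-\bar q|$ are comparable at $x_0$, up to an error $C\|r\|_{L^2(x_0,\infty)}$. Because $V$ is Lipschitz, integration along characteristics gives
$$\frac d{dt}\int_{x_0}^{x_1}r^2\,dx+\big[Vr^2\big]_{x_0}^{x_1}=\int_{x_0}^{x_1}(2\sigma r-V_xr^2)\,dx.\tag{6.3}$$
Gronwall's inequality on $(0,\infty)$ and on $(1,\infty)$ yields
$$\sup_t\|r\|_{L^2(0,\infty)}\le C\|u-\bar u\|,\qquad\sup_t\|r\|_{L^2(1,\infty)}\le C\|e_\varepsilon\|.$$
The first bound and (6.3) on $(0,1)$ give $\|e_\varepsilon\|\le C\|u-\bar u\|$.

For the converse, integrate (6.3) on $(0,1)$ backward from $T_1$, where $r$ vanishes on this interval. With the second bound we obtain
$$\|r(t)\|_{L^2(0,1)}^2+\int_t^{T_1}(Vr^2)(0,t')\,dt'\le C\|e_\varepsilon\|^2+C\int_t^{T_1}\|r\|_{L^2(0,1)}^2\,dt'.$$
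Gronwall's inequality completes the proof of (6.2). For $\varepsilon=0$, it shows that $\bar u$ is the only inflow with outflow $m$, and hence the unique proxy control.

*Step 2: a mixed difference.* We indicate the dependence on $\varepsilon$ by superscripts. The function $p=N^\varepsilon-N^0$ has zero data and solves $p_t+V^\varepsilon p_x=\rho^0(\varepsilon+Ap)$. Hence $|V^\varepsilon-V^0|\le C|\varepsilon|$. Lemma 6.2 also gives $|\bar\rho^\varepsilon-\bar\rho^0|\le C|\varepsilon|$.

Since $n_t+Vn_x=\bar\rho An$, the function $d^\varepsilon=n^\varepsilon-n^0$ has zero data and solves
$$d^\varepsilon_t+V^\varepsilon d^\varepsilon_x=\bar\rho^\varepsilon Ad^\varepsilon+(\bar\rho^\varepsilon-\bar\rho^0)An^0+(V^\varepsilon-V^0)r^0.$$
By (6.2), the last two terms are at most $C|\varepsilon|\,\|u-\bar u\|$ in $L^2(0,\infty)$. The energy estimate on $(0,\infty)$, followed by that on $(0,1)$, gives
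$$\|d^\varepsilon(1,\cdot)\|\le C|\varepsilon|\,\|u-\bar u\|.\tag{6.4}$$
No derivative of $u$ enters this estimate.

*Step 3: comparison of costs.* Let $b_\varepsilon=F_\varepsilon\bar u-m$. This function is smooth in $(t,\varepsilon)$ and vanishes for $\varepsilon=0$, for $t=0$ and for $t=T_1$. Since $\mathbb E[\varepsilon]=0$,
$$\|\partial_tb_\varepsilon\|\le C|\varepsilon|,\qquad\|\mathbb E[b_\varepsilon]\|\le C\operatorname{Var}(\varepsilon).$$
We have $e_\varepsilon-e_0=\partial_td^\varepsilon(1,\cdot)$. Integration by parts, (6.2) and (6.4) give
$$\begin{aligned}H(u)-H(\bar u)&=\mathbb E\|e_\varepsilon\|^2+2\langle e_0,\mathbb E[b_\varepsilon]\rangle-2\,\mathbb E\langle d^\varepsilon(1,\cdot),\partial_tb_\varepsilon\rangle\\&\ge c\,\|u-\bar u\|^2-C\operatorname{Var}(\varepsilon)\,\|u-\bar u\|\end{aligned}$$
with $c>0$. The right side is at least $-C^2\operatorname{Var}(\varepsilon)^2/(4c)$, and it is positive when $\|u-\bar u\|>C\operatorname{Var}(\varepsilon)/c$. This proves both estimates. ∎

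## 7. Conclusion

For time-periodic free flow with a random concave flux, the condition $\delta L<1$ rules out shocks in optimal solutions, and its constant cannot be increased. Under this condition, the optimal inflow equals the mean demand at the arrival time of the characteristic that it launches. When $\delta L+\beta<1$, it can be computed by a scalar minimization at each time, without solving the conservation law. For smooth data and independent demand, the quadratic proxy bound then carries over from the linear theory. It also holds for the nonlocal model in the setting of Section 6.

We have not treated observation windows that cut off part of the outflow, as in the numerical experiment of [12]. Fluxes that vary randomly in time, unattainable demand in the nonlocal model, and the structure of optimal controls for $\delta L>1$ also remain open.
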